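\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the heavy-traffic scaling law\\ for service location flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A delivery vehicle saves travel when it may serve each customer anywhere within distance $r$ of the customer's address. Cachon, Cetin, and Yu determined the effect on delay for one vehicle, Poisson arrivals, uniform addresses in the unit square, and i.i.d.\ service times. As the on-site load $\rho$ approaches one, with the arrival rate bounded above and away from zero and the service times bounded in second moment, the best mean system time has order $(1-\rho)^{-1}(1+\min\{1/r,1/(1-\rho)\})$. We give a shorter proof of their theorem under the same assumptions. One policy, which sweeps the square on a timetable, gives the upper bound at every radius. The spatial part of the lower bound comes from counting isolated addresses. The only results we import are the Pollaczek--Khinchine formula and the general form of Little's law.
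\end{abstract}

\section{Introduction}

A driver who spends most of the day handing over parcels has little time left to drive. Orders must then accumulate until the stops are close enough together for that time to suffice. Customers who will walk a short distance to meet the vehicle also reduce the driving. How far must they be willing to walk before their orders arrive substantially sooner?

Cachon, Cetin, and Yu~\cite{CCY26} answer this question for the dynamic traveling repairman problem~\cite{BvR91}. One vehicle with unit speed serves a Poisson stream of demands, of rate $\lambda$, at uniform addresses in the unit square. On-site service takes up a fraction $\rho$ of its time, and a demand can be served from any point within distance $r$ of its address. Under uniform bounds on the arrival rate and on service-time variability, their main theorem states that the optimal mean system time in heavy traffic has order
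\[
 \frac{1+\min\{1/r,\,1/(1-\rho)\}}{1-\rho}.
\]
This expression runs from the order $(1-\rho)^{-2}$ of door-to-door service to the order $(1-\rho)^{-1}$ of a queue without travel.

In this paper, we prove the full theorem by a shorter argument. On average, the vehicle can afford to travel a distance $b=(1-\rho)/\lambda$ per demand. The customer can cover a further distance $r$. We work throughout with the sum $a=r+b$, which we call the \emph{effective radius}. The theorem says that the optimal mean system time has order $(1+1/a)/(1-\rho)$, and neither of our bounds needs to know which of $r$ and $b$ is larger.

For the upper bound, the vehicle sweeps the square along lines spaced $a/4$ apart and makes a short detour toward each waiting customer. Batches close at equally spaced times, so they do not depend on the progress of the vehicle. One explicit formula then both constructs the stationary regime and bounds the lateness of a trip by an M/G/1 workload. For the lower bound, we take an interval in which $1/(256a^2)$ demands arrive on average. In expectation, at least half of them are both served promptly and far from all the others. Traveling between these demands exceeds their allowance by a distance of order $1/a$ when $a$ is small. The vehicle needs a time of order $1/(a(1-\rho))$ to make up that distance.

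\subsection{Related Literature}

We first compare our argument with the original one. We then identify the ideas that we take from dynamic routing, random tours, and queueing theory.

\paragraph{Service location flexibility.}
The only earlier proof of the theorem that we know is the one in~\cite{CCY26}. Its upper bound uses two policies. For $r\ge1-\rho$, it analyzes a gated grid route through a Foster--Lyapunov criterion, the stationary moments of the batch size, and a passage from stationary cycles to stationary time. For $r<1-\rho$, it uses shortest tours through batches of fixed size, a bound on tour length, and a GI/G/1 waiting-time bound. Its lower bound partitions the square at a scale set by the unknown mean backlog and applies an area bound for the neighborhood of a curve. A separate argument covers mean backlogs below one. Our proof uses none of these steps.

We do keep two ingredients of that proof: the bound on expected travel during a deterministic interval, and the comparison with an M/G/1 workload, which~\cite{CCY26} credits to Altman and Levy~\cite{AL94}. Both of the formulas that we import are also used there. Theorems~2 and~3 of~\cite{CCY26} are separate results about a class of fixed-route policies, and we neither use nor reprove them.

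\paragraph{Dynamic vehicle routing.}
Bertsimas and van Ryzin~\cite{BvR91} obtain the order $(1-\rho)^{-2}$ at $r=0$. The idea of comparing nearest-neighbor distances with the travel available per demand is theirs, as is the treatment of batches as the customers of a single-server queue in this problem. \c{C}elik and Modiano~\cite{CM12} obtain the order $(1-\rho)^{-1}$ for a fixed positive radius and constant service times.

\paragraph{Tours through random points.}
Sweeping along parallel lines with a detour to each point goes back at least to Few~\cite{Few55}. Bounding a random tour below by the spacing of its points is also standard~\cite{Ste97}. For static problems with service neighborhoods, see Carlsson et al.~\cite{CBDM16} and Fan~\cite{Fan26}. The latter uses isolated demands to bound the number of stops.

\paragraph{Queueing methods.}
Altman and Levy~\cite[Section~5]{AL94} consider a server that leaves a fixed path for a round trip to each customer. Our stationary construction is that of Loynes~\cite{Loy62}, and the identity linking workload to delay is due to Brumelle~\cite{Bru71}. Our contribution is to apply these familiar devices at the single scale $a$.

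\subsection{Notation and paper organization}
We write $x^+=\max\{x,0\}$ and $\eps=1-\rho$. Section~\ref{sec:main} gives the model, the theorem, and our policy. Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

\subsection{Model setup}
The model is that of~\cite{CCY26}. Arrival times form a Poisson process of rate $\lambda$. Addresses are i.i.d.\ uniform on $[0,1]^2$. Service times are i.i.d.\ copies of $S\ge0$, with $\bar s=\E[S]>0$ and $\E[S^2]<\infty$. These three families are independent, and $\rho=\lambda\bar s<1$. One vehicle moves in the square at unit speed. It serves a demand by standing within Euclidean distance $r\ge0$ of the address for the whole service time. Services cannot overlap or be interrupted.

The vehicle works in assignments. Each consists of a nonempty set of waiting demands and a route, both fixed when the assignment starts. Between assignments it may wait or move. A policy is \emph{admissible} if its decisions rest only on past observations and independent randomization. It knows neither future arrivals nor the duration of a service that has not begun. In particular, a demand's wait before service is independent of its own service time. A policy is \emph{stable} if it has a regime in which arrivals, motion, and service are jointly stationary, the number of outstanding demands is almost surely finite, and all demands are eventually served.

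The \emph{system time} of a demand runs from its arrival to the end of its service. In a stationary regime, $\E^0$ denotes the mean for a typical demand. That is, the $\E^0$-mean of a quantity is its expected total over the arrivals in a deterministic interval of length $h$, divided by $\lambda h$. Let $T$ be the mean system time in this sense, and let $T_*$ be its infimum over admissible stable policies and their stationary regimes.

As in~\cite{CCY26}, the systems being compared satisfy
\begin{equation}\label{eq:assume}
 m\le\lambda\le M,\qquad \E[S^2]\le K\bar s^2
\end{equation}
for fixed positive finite constants $m,M,K$.

\subsection{Optimal mean system time in heavy traffic}
The following is Theorem~1 of~\cite{CCY26}, with the uniformity of its constants written out.

\begin{theorem}[Cachon, Cetin, and Yu]\label{thm:main}
Fix $c\in(0,1)$. There are constants $C_1,C_2>0$, depending only on $c,m,M,K$, such that for every $r\ge0$ and every system satisfying \eqref{eq:assume} and $c\le\rho<1$,
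\[
 C_1\,\frac{1+\min\{1/r,1/(1-\rho)\}}{1-\rho}
 \;\le\;T_*\;\le\;
 C_2\,\frac{1+\min\{1/r,1/(1-\rho)\}}{1-\rho}.
\]
Here $1/r=\infty$ when $r=0$.
\end{theorem}

\subsection{The timetable policy}\label{sec:policy}
One policy attains this order at all radii. Define
\begin{equation}\label{eq:parameters}
 b=\frac{\eps}{\lambda},\qquad a=r+b,\qquad L=4+\frac8a,\qquad \tau=\frac{4L}{\eps}.
\end{equation}

The \emph{comb} consists of the bottom edge of the square and the vertical teeth $\{ka/4\}\times[0,1]$ for $k=0,1,\dots,\lfloor4/a\rfloor$; see Figure~\ref{fig:comb}. Its length is at most $2+4/a$. On a \emph{trip}, the vehicle starts at the origin, traverses every segment of the comb once in each direction, and ends at the origin. This takes at most $L$ units of travel.

Each address lies at a horizontal distance $d<a/4$ from the nearest tooth on its left. When the vehicle first reaches the height of an assigned address on that tooth, it moves a distance $(d-r)^+\le b/4$ to the right, serves the demand, and returns to the tooth. Each demand thus adds at most $b/2$ units of travel to the trip.

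\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,font=\small]
 \draw[black!40] (0,0) rectangle (4,4);
 \draw[green!50!black,very thick] (0,0)--(4,0);
 \foreach \x in {0,1.2,2.4,3.6}
   \draw[green!50!black,very thick] (\x,0)--(\x,4);
 \draw[blue,very thick] (1.2,2.9)--(1.55,2.9);
 \draw[blue,very thick] (0,1.5)--(0.4,1.5);
 \foreach \x/\y in {1.9/2.9,0.75/1.5,2.62/1.2}{
   \draw[densely dotted] (\x,\y) circle[radius=0.35];
   \fill (\x,\y) circle[radius=1.6pt];}
 \fill (-0.07,-0.07) rectangle (0.07,0.07);
 \node[below=2pt] at (0,0) {Origin};
 \draw[<->] (1.2,4.2)--node[above]{$a/4$}(2.4,4.2);
\end{tikzpicture}
\caption{A trip with three demands. The dotted circles have radius $r$. Two demands need a detour, and the third is served from the comb.}
\label{fig:comb}
\end{figure}

The \emph{timetable policy} draws $U$ uniformly from $[0,\tau)$, independently of the demands, and sets $t_j=U+j\tau$ for $j\in\mathbb Z$. Batch $j$ consists of the arrivals in $(t_{j-1},t_j]$. Trip $j$ serves this batch. It starts at time $t_j$ or at the end of trip $j-1$, whichever is later. If the batch is empty, the vehicle stays at the origin, and we count this as a trip of duration zero. Each route is fixed at its start from addresses already observed, so the policy is admissible.

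\begin{remark}[The two ends of the range]
If $r\ge b/3$, then $a/4\le r$. No detours occur, and every nonempty trip follows the same route. If $r=0$, the detours lead all the way to the addresses.
\end{remark}

\section{Analysis}\label{sec:analysis}

In Section~\ref{sec:bounds}, we bound the mean system time from above for the timetable policy and from below for all admissible stable policies. Section~\ref{sec:proof} combines the bounds. We use two textbook formulas.

The first is the Pollaczek--Khinchine formula for the mean workload of an M/G/1 queue~\cite[Chapters~III and~VIII]{Asm03}. Attach i.i.d.\ copies of a variable $Y\ge0$ with finite second moment to the arrivals, independently of the arrival times. Let $A_Y(s,t]$ be their sum over the arrivals in $(s,t]$. For any fixed time $t$ and any server speed $v>\lambda\E[Y]$,
\begin{equation}\label{eq:pk}
 \E\Big[\sup_{u\ge0}\big\{A_Y(t-u,t]-vu\big\}\Big]=\frac{\lambda\E[Y^2]}{2(v-\lambda\E[Y])}.
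\end{equation}

The second is the general form of Little's law, known as $H=\lambda G$~\cite[Chapter~3]{BB03}. Suppose that each demand contributes $f(u)\ge0$ at $u$ time units after its arrival, where the random functions $f$ are jointly stationary with the arrivals. The total contribution $H(t)$ of all demands at time $t$ satisfies
\begin{equation}\label{eq:little}
 \E[H(t)]=\lambda\,\E^0\Big[\int_0^\infty f(u)\,\mathrm du\Big].
\end{equation}

\subsection{An upper bound and a lower bound at every radius}\label{sec:bounds}

Both propositions hold for all $r\ge0$ and $0<\rho<1$, and neither requires \eqref{eq:assume}.

\begin{proposition}[Upper bound]\label{prop:upper}
The timetable policy is stable and has a stationary regime in which
\[
 \eps T\le\frac{64}{a}+32+\frac3\lambda+2\lambda\Var(S).
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
In every stationary regime of an admissible stable policy,
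\[
 \eps T\ge\frac1{1024a}-a
 \qquad\text{and}\qquad
 \eps T\ge\frac{\rho^2}{2\lambda}.
\]
\end{proposition}

\subsubsection{Proof of Proposition~\ref*{prop:upper}}

Charge each demand $Y=S+b/2$ for its service and its detour, so that $\lambda\E[Y]=1-\eps/2$. The duration $B_j$ of trip $j$ is determined by batch $j$. Since $L=\eps\tau/4$,
\begin{equation}\label{eq:trip}
 B_j\le\frac{\eps\tau}{4}+A_Y(t_{j-1},t_j].
\end{equation}
Define
\[
 W_j=\sup_{k\ge0}\sum_{i=1}^k(B_{j-i}-\tau).
\]
By \eqref{eq:trip}, the $k$th sum is at most $A_Y(t_{j-1}-k\tau,t_{j-1}]-(1-\eps/4)k\tau$. Conditioning on $U$ and applying \eqref{eq:pk} with $v=1-\eps/4$ gives
\begin{equation}\label{eq:late}
 \E[W_j]\le\frac{2\lambda\E[Y^2]}{\eps}\le\frac{2\lambda\Var(S)+2/\lambda}{\eps}.
\end{equation}

In particular, all $W_j$ are almost surely finite. Their definition gives $W_{j+1}=(W_j+B_j-\tau)^+$, or equivalently
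\[
 t_{j+1}+W_{j+1}=\max\{t_{j+1},\,t_j+W_j+B_j\}.
\]
Starting trip $j$ at time $t_j+W_j$ therefore obeys the policy and serves every demand. This schedule is a function of the demands and the set $U+\tau\mathbb Z$, and it shifts in time when they do. Their joint law is invariant under time shifts, so the regime is stationary.

By definition, $\lambda\tau T$ is the expected total system time of the arrivals in $(0,\tau]$. Given $U$, the law of the regime is invariant under a shift by $\tau$. We may thus replace $(0,U]$ by $(\tau,\tau+U]$ and sum over batch $1$ instead. Each demand in this batch has system time at most $\tau+W_1+B_1$. The batch size $Q$ is Poisson with mean $\lambda\tau$ and is independent of $W_1$, which depends only on earlier batches. Using \eqref{eq:trip} and $\E[Q^2]=\lambda\tau(\lambda\tau+1)$, we obtain
\begin{align*}
 T\le\frac{\E[Q(\tau+W_1+B_1)]}{\lambda\tau}
 &\le\tau+\E[W_1]+\frac{\eps\tau}{4}+(\lambda\tau+1)\E[Y]\\
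 &\le2\tau+\E[W_1]+\frac1\lambda.
\end{align*}
The stated bound follows from \eqref{eq:late} and $2\eps\tau=32+64/a$. By \eqref{eq:little}, the mean number of outstanding demands is $\lambda T<\infty$, so the policy is stable.\qed

\subsubsection{Proof of Proposition~\ref*{prop:lower}}

We have $T\ge\bar s>0$, and we may assume $T<\infty$. Let $n=1/(256a^2)$, which need not be an integer, and consider the arrivals in $(0,n/\lambda]$. Their number is Poisson with mean $n$. Call one of them \emph{good} if its system time is at most $4T$ and no other arrival in this interval has an address within $4a$ of its own. Let $G$ be the number of good demands.

By Markov's inequality, the expected number that fail the first condition is at most $n/4$. The expected number of ordered pairs of distinct arrivals is $n^2$, and two addresses are within $4a$ of each other with probability at most $16\pi a^2$. The expected number that fail the second condition is therefore at most $16\pi a^2n^2=\pi n/16<n/4$. Hence $\E[G]\ge n/2$.

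All good demands are served during $[0,n/\lambda+4T]$, at points whose pairwise distances exceed $4a-2r=2(a+b)$. The vehicle thus travels at least $2(a+b)(G-1)$ during this interval. On the other hand, \eqref{eq:little} applied to the indicator of being in service shows that, at any fixed time, the vehicle is serving with probability $\rho$. Its expected travel per unit time is therefore at most $\eps$. It follows that
\[
 (a+b)(n-2)\le\eps\Big(\frac n\lambda+4T\Big)=bn+4\eps T.
\]
The term $bn$ cancels. Since $b\le a$, we are left with $4\eps T\ge an-4a$, which is the first bound.

The second bound is the usual workload comparison~\cite{Bru71,AL94,CCY26}. Let $V$ be the total remaining service time of the demands present at time zero. The vehicle performs at most $u$ units of service in $(-u,0]$, so $V\ge A_S(-u,0]-u$ for every $u\ge0$. If a demand waits for time $D$ before service, its remaining service time has integral $SD+S^2/2$. By admissibility, $D$ is independent of $S$. Equations \eqref{eq:pk} and \eqref{eq:little} now give
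\[
 \frac{\lambda\E[S^2]}{2\eps}\le\E[V]=\rho\,\E^0[D]+\frac{\lambda\E[S^2]}2.
\]
Since $1/\eps-1=\rho/\eps$, we conclude that $\eps T\ge\eps\,\E^0[D]\ge\lambda\E[S^2]/2\ge\rho^2/(2\lambda)$.\qed

\subsection{Proof of Theorem~\ref*{thm:main}}\label{sec:proof}

Under \eqref{eq:assume}, we have $\lambda\Var(S)\le K\rho^2/\lambda\le K/m$. Proposition~\ref{prop:upper} gives
\[
 \eps T_*\le\Big(64+\frac{3+2K}{m}\Big)\Big(1+\frac1a\Big).
\]
The first bound of Proposition~\ref{prop:lower} gives $1/a\le1024(1+\eps T_*)$ when $a\le1$, and this inequality is trivial when $a>1$. The second bound gives $1\le(2M/c^2)\,\eps T_*$. Therefore
\[
 1+\frac1a\le1025\,(1+\eps T_*)\le1025\Big(1+\frac{2M}{c^2}\Big)\eps T_*.
\]
Finally, $a=r+\eps/\lambda$ satisfies
\[
 \frac{\max\{r,\eps\}}{1+M}\le a\le\Big(1+\frac1m\Big)\max\{r,\eps\}.
\]
Thus $1/a$ and $\min\{1/r,1/\eps\}$ agree up to factors that depend only on $m$ and $M$, which proves the theorem.\qed

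\section{Conclusion}\label{sec:conclusion}

The scaling law of Cachon, Cetin, and Yu can be read from one length, the distance a customer will walk plus the distance the vehicle can afford to drive per demand. A sweep with spacing of this order attains the optimal order of mean system time. Demands separated at the same scale, together with the M/G/1 comparison, show that no admissible stable policy has a smaller order. The threshold at which $r$ is comparable to $1-\rho$ is the point where the two distances are comparable.

We chose constants to keep the calculations short, and our upper and lower constants are far apart. Suppose that the service-time distribution is fixed and $r/(1-\rho)$ tends to a positive finite limit. Does $(1-\rho)^2T_*$ converge, and to what? The bounds proved here show only that it stays between two positive constants.

\end{document}
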